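# On Solving Chance-Constrained Models in Subexponential Time via Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in $n$ variables with a chance constraint whose distribution is available only through samples. We assume that one-dimensional projections of the constraint's subgradients have bounded moments. For any fixed accuracy, safety margin and $\gamma>0$, we find in time $\exp(O(n^{1/2+\gamma}))$ a decision that matches the optimal cost at that margin and is violated with at most twice the prescribed probability. A single bounded moment of order above two already gives time $\exp(O(n^{1-c}))$ for some $c>0$. The algorithm rests on a structure theorem: one can compute a list of subexponential size such that every decision acts on the data like a listed decision plus centered Gaussian mixture noise. Under the randomized exponential time hypothesis, the factor two, the exponent $1/2$ and the moment order two are all sharp. Any smaller factor requires nearly exponential time, even for one linear constraint with a two-component Gaussian mixture distribution.

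## 1. Introduction

A chance-constrained model asks for the cheapest decision that satisfies a random constraint with a prescribed probability $\theta$. We consider

$$
Z_\tau^\star(\theta):=\min_{x\in\mathcal X}\ c^\top x\qquad\text{s.t.}\qquad v_\tau(x):=\mathbb P[g(x,\xi)>-\tau]\le 1-\theta. \tag{1}
$$

The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex. The function $g(\cdot,\xi)$ is convex, with a measurable subgradient $y(x,\xi)$:

$$
g(x',\xi)\ge g(x,\xi)+y(x,\xi)^\top(x'-x)\qquad\text{for all }x,x'\in\mathcal X. \tag{2}
$$

The usual model has $\tau=0$, and $\tau>0$ adds a safety margin. Since $g$ may be a maximum of convex functions, (1) includes joint chance constraints. An algorithm may sample $\xi$, evaluate $g$ and $y$, and project onto $\mathcal X$. We count each of these, and each operation on real numbers, as one step.

**Assumption 1** (with constants $q\ge2$ and $\Lambda$). *The set $\mathcal X$ lies in the unit ball. For every $x\in\mathcal X$ and every unit vector $z$,*
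$$
\mathbb E\,(z^\top y(x,\xi))^2\le1,\qquad \mathbb E\,|z^\top y(x,\xi)|^q\le\Lambda .
$$

**Remark.** For $g=\xi^\top x-b$ we have $y=\xi$. Only projections are bounded, and $\|y\|$ is typically of order $\sqrt n$. Up to a constant scaling, the assumption holds for every $q$ for isotropic log-concave vectors and for vectors with subexponential marginals. It is preserved under mixing any number of distributions. No symmetry, independence or density is required.

Dey, Mehrotra and Subramanyam [7] study the linear case where $\xi$ follows a Gaussian mixture model (GMM) $\sum_{k=1}^Kw_k\mathcal N(\mu_k,\Sigma_k)$. Their formulation amounts to

$$
\sum_{k=1}^K w_k\Phi(z_k)\ge\theta,\qquad b-\mu_k^\top x\ge z_k\sqrt{x^\top\Sigma_kx},\quad k=1,\dots,K. \tag{3}
$$

For fixed $z_k\ge0$, the $k$th constraint is convex. A component with $z_k<0$ is already charged a failure probability above $1/2$, so abandoning it at most doubles its charge. Enumerating the values $\Phi(z_k)$ on a grid of width $\delta$ therefore attains the optimal cost with violation probability at most $2(1-\theta)+\delta$, using $\delta^{-O(K)}$ convex programs.

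The motivation for (3) in [7] is that GMMs approximate arbitrary densities. That fact gives no useful bound on $K$ in high dimension. We ask whether the computational benefit of Gaussian mixtures nevertheless extends to general distributions.

### 1.1 Contributions

We show that it does, and that no mixture has to be fitted to the data. We compute a list of points of $\mathcal X$ with the following property (Theorem 1). For any $u\in\mathcal X$, with high probability some listed point $m$ makes $y(m,\xi)^\top(u-m)$ nearly a centered Gaussian mixture on the event that $m$ is violated. Such noise is nonnegative at least half of the time, so $u$ repairs at most half of the violations of $m$.

This gives our main result (Theorem 2). For fixed $\tau,\delta,\gamma>0$ and sufficiently many bounded moments, we find $\hat x\in\mathcal X$ with

$$
v_0(\hat x)\le 2\min_{x\in\mathcal X}v_\tau(x)+\delta\qquad\text{in time }\exp(O(n^{1/2+\gamma})).
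$$

The objective can be included without loss (Corollary 1). For a linear constraint with bounded marginal densities, the margin and the normalization of $\mathcal X$ can be removed (Corollary 2).

We also prove matching lower bounds under the randomized exponential time hypothesis (Theorem 3). In the table, $\alpha$ is the factor allowed in the violation probability. The exponent is the infimum of those $a$ for which time $\exp(O(n^a))$ suffices, with $\tau$ and $\delta$ small constants.

| Bounded moments | Factor | Exponent |
|---|---|---|
| all orders | $1\le\alpha<2$ | exactly $1$ |
| all orders | $2\le\alpha\le3$ | exactly $1/2$ |
| one order $q>2$ | $\alpha\ge2$ | less than $1$ |
| order $2$ only | $1\le\alpha<1/(1-\theta)$ | exactly $1$ |

These are complexity results. Several constants come from compactness arguments, and we do not claim that the algorithm is practical.

### 1.2 Notation

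We write $[N]=\{1,\dots,N\}$, and $\Phi$ for the standard normal distribution function. For vectors and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise inner product and its norm. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Constants $C$, and those implicit in $O(\cdot)$ and $o(\cdot)$, depend only on the fixed parameters.

For finite measures on $\mathbb R$, $d_{\rm BL}(\nu,\nu')$ is the supremum of $|\int f\,d\nu-\int f\,d\nu'|$ over $1$-Lipschitz $f$ with $|f|\le1$. A *centered Gaussian mixture* is a finite sum $\sum_iw_i\mathcal N(0,\sigma_i^2)$ with $w_i\ge0$, $\sum_iw_i\le1$ and $\sigma_i\ge0$.

## 2. Related Literature

Sample average approximation [16] reduces (1) to a mixed-integer program, whose known worst-case solution time is exponential. Convex approximations [19] are tractable but can be very conservative. Xie and Ahmed [23] prove that the optimal cost cannot be approximated within a constant factor in general. For a class of covering constraints, they obtain constant factors in cost and violation probability together. Jiang and Xie [13] show that one Gaussian linear chance constraint is NP-hard when $\theta<1/2$. For GMMs there are branch-and-bound methods [10], conic approximations for proportional covariances [9], and the mixed-integer formulations of [7]. We know of no earlier method that attains the optimal cost and a constant factor in violation probability in time $2^{o(n)}$ under moment conditions alone.

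The closest technique is that of Barak, Kothari and Steurer [3]. They reweight sum-of-squares pseudo-distributions to make a second moment nearly rank one, and obtain an $\exp(\tilde O(\sqrt n))$ algorithm for a gap version of the best separable state problem. We instead control cumulants of every fixed order, and conclude that the remaining uncertainty is Gaussian. Subexponential algorithms for $2\to q$ norms appear in [2], and random Gaussian guesses at cost $\exp(\tilde O(\sqrt n))$ are used in [1].

Minimizing a violation probability resembles agnostic learning of halfspaces. Under general light tails, the learner in [6] outputs a polynomial classifier, which does not provide a decision in $\mathcal X$. The proper learner in [22] assumes Gaussian data. The classical result that projections are nearly Gaussian [8] concerns most directions, whereas we must handle the unknown optimal one.

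Three ingredients of our proof adapt known ideas. Lemma 2 uses the halving algorithm [14] to answer adaptive queries, as in the median mechanism [21]. The recursion in Lemma 3 parallels the variance bounds of Liu and Li [15] for distributions with a Poincaré inequality. Lemma 5 is a robust form of Janson's criterion [12], which derives normality from the vanishing of high-order cumulants. The polytope in Section 4 follows hardness proofs for quadratic programming and norm maximization [4, 5].

## 3. A Moment-Based Approximation Algorithm

Fix a point $u\in\mathcal X$, unknown to the algorithm. We maintain an estimate of its tensor powers and improve it by gradient steps. When no further step is found, the difference between $u$ and its estimate will act as Gaussian mixture noise.

The construction uses an even integer $D$ and the parameter $t=n^a$, where $a\in(1/2,1)$. Both $D$ and $a$ are constants chosen in Section 3.3. Until Section 3.4, $n$ exceeds a sufficiently large constant.

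### 3.1 Cuts and Queries

Write a polynomial of degree at most $D$ as $P(x)=\sum_{k=0}^D\langle P_k,x^{\otimes k}\rangle$ with symmetric tensors $P_k$, and put $\|P\|^2=\sum_{k\ge1}\|P_k\|^2$.

Let $\mathcal M$ be the convex set of tuples $M=(M_1,\dots,M_D)$ of symmetric tensors, with $M_k$ of order $k$, such that $M_1\in\mathcal X$ and $\|M_k\|\le1$. It contains $M^u=(u,u^{\otimes2},\dots,u^{\otimes D})$. Projection onto $\mathcal M$ requires one projection onto $\mathcal X$ and some rescalings. Each $M\in\mathcal M$ defines a linear functional
$$
M(P)=P_0+\sum_{k=1}^D\langle P_k,M_k\rangle,
$$
which need not be an expectation under any distribution.

**Definition 1.** A polynomial $P$ of degree at most $D$ is a *cut* for $M$ if $\|P\|\le n^D$ and $P(u)-M(P)\ge n^{-D}$. The *update* by $P$ replaces $M$ with the projection of $(M_k+n^{-3D}P_k)_{k\in[D]}$ onto $\mathcal M$.

**Lemma 1.** *A sequence of updates by cuts has length at most $4Dn^{4D}$.*

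*Proof.* The squared distance from $M$ to $M^u$ is at most $4D$. Before projection, an update reduces it by at least $2n^{-4D}-n^{-6D}n^{2D}=n^{-4D}$. Projection does not increase it. ∎

To find cuts, we ask questions about $u$ that have limited resolution. Put $A=4\cdot3^D$ and

$$
\sigma(P)^2=\sum_{i=1}^D\frac{\|\nabla^iP(u)\|^2}{i!\,t^i}. \tag{4}
$$

**Definition 2.** A *query* is a polynomial $P$ of degree at most $D$. The answer "yes" is *valid* if $P(u)>0$. The answer "no" is *valid* if $P(u)\le A\sigma(P)$.

At least one answer is always valid. The next lemma shows that polynomially many valid answers can be supplied by guessing only about $t$ bits.

**Lemma 2.** *Consider a deterministic polynomial-time procedure that asks at most $R=n^{O(1)}$ adaptive queries. Without knowing $u$, one can generate a random family of its runs in time $\exp(O(t\log^2n))$. With probability at least $0.99$, the family contains a certain run, the* valid run, *in which all answers are valid. Each answer in the valid run depends only on $u$, the queries so far, and random variables drawn independently of the procedure.*

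*Proof.* See Appendix A. ∎

### 3.2 Making the Cumulants Small

For $M\in\mathcal M$, define symmetric cumulant tensors $\kappa_k$ and Appell tensors $\mathcal A_k(x)$ by the following identities of formal series in $\lambda\in\mathbb R^n$, up to degree $D$:

$$
\mathcal K(\lambda):=\log M(e^{\lambda^\top x})=\sum_{k\ge1}\frac{\langle\kappa_k,\lambda^{\otimes k}\rangle}{k!},\qquad
e^{\lambda^\top x-\mathcal K(\lambda)}=\sum_{k\ge0}\frac{\langle\mathcal A_k(x),\lambda^{\otimes k}\rangle}{k!}. \tag{5}
$$

**Lemma 3.** *There is a polynomial-time test which, given valid answers to its queries, either returns a cut for $M$ or establishes*
$$
\|\kappa_d\|\le C\,t^{-(d-1)/2},\qquad 2\le d\le D. \tag{6}
$$

*Proof.* Treat each $d$ with $\kappa_d\ne0$ in turn. Let $T=\kappa_d/\|\kappa_d\|$. For $0\le k<d$, let $F_k(x)$ be the tensor of order $d-k$ obtained by contracting $T$ with $\mathcal A_k(x)$. Then $F_0=T$ and

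$$
M(F_k)=0\ \ (k\ge1),\qquad \nabla^iF_k=\frac{k!}{(k-i)!}F_{k-i}\ \ (i\le k),\qquad M\big(x^\top F_{d-1}(x)\big)=\langle\kappa_d,T\rangle=\|\kappa_d\|. \tag{7}
$$

To see this, let $E=e^{\lambda^\top x-\mathcal K(\lambda)}$ and compare coefficients in
$$
M(E)=1,\qquad \nabla_xE=\lambda E,\qquad M\big((\lambda^\top x)E\big)=\lambda^\top\nabla\mathcal K(\lambda).
$$
This proves the identities that are linear in $T$ when $T=\lambda^{\otimes d}$, and such tensors span the symmetric tensors.

The coefficients of $\mathcal A_k$ are fixed linear combinations of symmetrized tensor products of the $M_i$. Hence every coordinate of $F_k$, and also $x^\top F_{d-1}(x)$, is a polynomial of norm at most $C$.

For each coordinate $f$ of $F_1,\dots,F_{d-1}$, ask the two queries $\pm f-n^{-D}$. Since $M(f)=0$, an answer "yes" shows that the corresponding $\pm f$ is a cut.

Suppose all answers are "no". Then $|f(u)|\le n^{-D}+A\sigma(f)$ for every coordinate. Taking the Euclidean norm over the coordinates and using (4) and (7),
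$$
\|F_k(u)\|\le n^{-D/2}+C\sum_{i=1}^kt^{-i/2}\|F_{k-i}(u)\|.
$$
We have $\|F_0\|=1$ and $n^{-D/2}\le t^{-k/2}$. Induction gives $\|F_k(u)\|\le C_1t^{-k/2}$, with $C_1$ depending only on $D$.

For $P(x)=-x^\top F_{d-1}(x)$, the last identity in (7) and $\|u\|\le1$ now give
$$
P(u)-M(P)\ge\|\kappa_d\|-C_1t^{-(d-1)/2}.
$$
If $\|\kappa_d\|>(C_1+1)t^{-(d-1)/2}$, then $P$ is a cut and the test returns it. Otherwise (6) holds for this $d$. ∎

### 3.3 Gaussian Mixture Approximation

With many bounded moments, (6) will give $\mathbb E|\langle\kappa_d,y^{\otimes d}\rangle|\le Cn^{d/4}t^{-(d-1)/2}$. When $t$ is slightly above $\sqrt n$, this is small only for large $d$. Positivity then forces the cumulants of intermediate order to be small as well. We use two univariate facts, proved in Appendix A.

**Lemma 4.** *For $V,\delta>0$ there are an even $r\ge2$ and $\eta>0$ with the following property. Let $\nu$ be a measure on $\mathbb R$ of mass at most $1$, and $\nu'$ a centered Gaussian mixture with variances at most $V$. If their moments of orders $0,\dots,r$ differ by at most $\eta$, then $d_{\rm BL}(\nu,\nu')\le\delta/4$.*

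**Lemma 5.** *For $d_0\ge3$, $r\ge2$ and $V,\eta>0$ there are an even $D\ge\max\{r,d_0\}$ and $\eta'>0$ with the following property. Let $s_0=1,s_1=0,s_2,\dots,s_D$ be real numbers with formal cumulants $c_d$. Suppose that*
$$
s_2\le V,\qquad (s_{i+j})_{0\le i,j\le D/2}\succeq-\eta'I,\qquad |c_d|\le\eta'\quad(d_0\le d\le D).
$$
*Then for $k\le r$, the number $s_k$ is within $\eta/2$ of the $k$th moment of $\mathcal N(0,\max\{s_2,0\})$.*

Suppose that, besides $y(x,\xi)$, we can evaluate a measurable label $\ell(x,\xi)\in[J]$, where $J$ is a constant. For $m\in\mathcal X$ define

$$
W=y(m,\xi)^\top(u-m),\qquad \nu_j(\cdot)=\mathbb P[\ell(m,\xi)=j,\ W\in\cdot\,]. \tag{8}
$$

Our goal is a point $m$ for which every $\nu_j$ is within $\delta$ of a centered Gaussian mixture.

*Parameters.* Given $\delta\in(0,1)$ and $d_0\ge3$, set $V=32/\delta$. Take $r,\eta$ from Lemma 4 and then $D,\eta'$ from Lemma 5. None of these depends on $q$ or $\Lambda$. Define the nondecreasing function
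$$
\beta(k)=1-\frac{\min\{q,k\}}{2k}.
$$
We require the exponent in $t=n^a$ to satisfy

$$
a>\beta(r^2),\qquad a(d-1)>d\,\beta(d)\quad(d_0\le d\le D). \tag{9}
$$

*Truncation.* Replace $y$ by $0$ whenever $\|y\|^2>8n/\delta$. Since $\mathbb E\|y\|^2\le n$, this moves each $\nu_j$ by at most $\delta/4$ in $d_{\rm BL}$. It also preserves Assumption 1. In the rest of this subsection, $y$, $W$ and $\nu_j$ refer to the truncated vector.

*Samples.* Each round uses a batch of $N$ samples, on which $y$ and $\ell$ are evaluated at $m=M_1$. Let $\hat{\mathbb E}$ be the empirical mean and $\hat\nu_j$ the empirical version of $\nu_j$. Let $y'$ be an independent copy of $y$ under the empirical distribution.

**Lemma 6.** *There is $N=n^{O(1)}$ such that, for fixed $u$ and $m$, the batch is* good *with probability at least $1-e^{-n}$, meaning that*
$$
\hat{\mathbb E}W^2\le5,\qquad \|y^\top y'\|_k\le Cn^{\beta(k)}\ \ \big(k\in[\max\{D,r^2\}]\big),\qquad d_{\rm BL}(\hat\nu_j,\nu_j)\le\delta/4\ \ (j\in[J]).
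$$
*For a good batch, every tensor $T$ of order $i$ and every integer $p\ge1$ with $ip\le\max\{D,r^2\}$ satisfy*
$$
\|\langle T,y^{\otimes i}\rangle\|_p\le C\,\|T\|\,n^{i\beta(ip)/2}. \tag{10}
$$
*All $L^p$ norms here are empirical.*

*Proof.* See Appendix A. ∎

For a sample point $y$, put $s_k(y)=M\big((y^\top(x-m))^k\big)$. Then $s_0=1$ and $s_1=0$. By (5), the formal cumulant of order $d\ge2$ of this sequence is $c_d(y)=\langle\kappa_d,y^{\otimes d}\rangle$.

**Algorithm 1** (one round, given $M$ and a batch).

1. Run the test of Lemma 3. If it produces a polynomial, return it.
2. If, for some sample point $y$, the matrix $(s_{i+j}(y))_{0\le i,j\le D/2}$ has a unit eigenvector $p$ with eigenvalue below $-1/n$, return $\big(\sum_ip_i(y^\top(x-m))^i\big)^2$.
3. If $\hat{\mathbb E}s_2(y)>6$, return $-\hat{\mathbb E}(y^\top(x-m))^2$.
4. Let $G$ be the set of samples with $s_2(y)\le V$ and $|c_d(y)|\le\eta'$ for $d_0\le d\le D$. Let $G_j$ be its subset with label $j$. For $j\in[J]$ and $k\in[r]$, form
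$$
P_{jk}(x)=\hat{\mathbb E}\big[\mathbf 1_{G_j}(y^\top(x-m))^k\big]
$$
and ask the queries $\pm(P_{jk}-M(P_{jk}))-1/n$. On an answer "yes", return the corresponding $\pm P_{jk}$.
5. Otherwise stop and output $m$.

**Proposition 1.** *Suppose that (9) holds, the batch is good and all answers are valid. Then Algorithm 1 either returns a cut, or stops with every $\nu_j$ within $3\delta/4$ of a centered Gaussian mixture.*

*Proof.* Step 1 is covered by Lemma 3. The polynomials in Steps 2–4 have norm $O(n^{D/2})\le n^D$, because $\|y\|^2\le8n/\delta$. The difference $P(u)-M(P)$ is at least $1/n$ in each case:

- in Step 2, because $P(u)\ge0$ and $M(P)<-1/n$;
- in Step 3, because $P(u)\ge-5$ and $M(P)<-6$;
- in Step 4, because the answer is valid.

So every returned polynomial is a cut. Suppose now that Step 5 is reached.

*Most samples lie in $G$.* By (6), (10) with $p=1$, and (9),
$$
\hat{\mathbb E}|c_d(y)|\le C\,t^{-(d-1)/2}n^{d\beta(d)/2}=o(1),\qquad d_0\le d\le D.
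$$
Steps 2 and 3 give $s_2\ge-1$ and $\hat{\mathbb E}s_2\le6$. By Markov's inequality, the fraction of samples outside $G$ is at most $7/V+o(1)\le\delta/4$.

*The moments predicted by $M$ are those of a Gaussian mixture.* Define
$$
\nu_j'=\hat{\mathbb E}\big[\mathbf 1_{G_j}\,\mathcal N(0,\max\{s_2(y),0\})\big].
$$
Since $1/n\le\eta'$, Lemma 5 applies to every sample in $G$. Thus $M(P_{jk})=\hat{\mathbb E}[\mathbf 1_{G_j}s_k(y)]$ is within $\eta/2$ of the $k$th moment of $\nu'_j$. In particular, $M(P_{jr})\le C$.

*The predicted moments are accurate.* For $1\le i\le k\le r$,
$$
\nabla^iP_{jk}(u)=\frac{k!}{(k-i)!}\,\hat{\mathbb E}\big[\mathbf 1_{G_j}W^{k-i}y^{\otimes i}\big].
$$
Let $r'=r/(r-1)$. Since $(k-i)r'\le r$ and $r$ is even, $\|\mathbf 1_{G_j}W^{k-i}\|_{r'}\le1+P_{jr}(u)$. Pair the derivative with a unit tensor, and apply Hölder's inequality and (10) with $p=r$. This gives
$$
\|\nabla^iP_{jk}(u)\|\le C\,(1+P_{jr}(u))\,n^{i\beta(r^2)/2}.
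$$
By (4) and (9), $\sigma(P_{jk})\le o(1)(1+P_{jr}(u))$. All answers in Step 4 were "no", so
$$
|P_{jk}(u)-M(P_{jk})|\le o(1)\,(1+P_{jr}(u)).
$$
Taking $k=r$ shows that $P_{jr}(u)\le C$. Hence the left side is at most $\eta/2$ for every $k\le r$.

The numbers $P_{jk}(u)$ are the moments of the part of $\hat\nu_j$ that comes from $G_j$. This part has the same mass as $\nu_j'$, so Lemma 4 places it within $\delta/4$ of $\nu_j'$. Restoring the samples outside $G$ costs at most $\delta/4$, and passing from $\hat\nu_j$ to $\nu_j$ costs another $\delta/4$. ∎

### 3.4 Optimality Guarantees up to a Factor of Two

We first assemble the structure theorem. It does not use the subgradient inequality (2).

**Theorem 1.** *Fix $\delta\in(0,1)$ and $J$, and let Assumption 1 hold with $q>2$. A randomized algorithm uses $n^{O(1)}$ samples and outputs a list $\mathcal L\subset\mathcal X$ with the following property. For every $u\in\mathcal X$, with probability at least $0.98$, there is $m\in\mathcal L$ such that each measure $\nu_j$ in (8) is within $\delta$ in $d_{\rm BL}$ of a centered Gaussian mixture. The running time can be taken to be:*

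*(a) $\exp(O(n^{1-c}))$, where $c=c(q,\delta)>0$;*

*(b) $\exp(O(n^{1/2+\gamma}))$ for any $\gamma>0$, provided that $q\ge q_0(\gamma,\delta)$.*

*Proof.* We first choose $d_0$ and $a$ so that (9) holds.

For (a), take $d_0=3$. Since $q>2$, we have $d\beta(d)=d-\min\{q,d\}/2<d-1$ for all $d\ge3$. Also $\beta(r^2)<1$. So (9) holds for some $a<1$.

For (b), we may assume $\gamma<1/2$. Take $a=(1+\gamma)/2$, $d_0=2+\lceil1/\gamma\rceil$ and $q_0=\max\{D,r^2\}$. All values of $\beta$ in (9) then equal $1/2$, and $a(d-1)>d/2$ because $\gamma(d-1)>1$.

Let $n$ be large. Draw $4Dn^{4D}+1$ independent batches in advance, one for each round. Start from any $M\in\mathcal M$ and repeat Algorithm 1, updating $M$ by each returned polynomial, until a round stops or the batches run out. Given the batches, this is a deterministic polynomial-time procedure. Apply Lemma 2 to it, and let $\mathcal L$ consist of the final points $M_1$ of all generated runs. The time is $\exp(O(n^a\log^2n))$, which gives (a) and (b).

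In the valid run, the point $m$ at the start of a round is independent of that round's batch. By Lemma 6, all batches used in that run are good with probability at least $0.99$. In that event, Lemma 1 and Proposition 1 show that the run stops with error at most $3\delta/4$. Undoing the truncation adds $\delta/4$. Finally, the valid run is among those generated with probability at least $0.99$.

If $n$ is bounded by a constant, let $\mathcal L$ be the projection onto $\mathcal X$ of a $\delta$-net of the unit ball. Some $m\in\mathcal L$ has $\mathbb E|W|\le\|u-m\|\le\delta$. Each $\nu_j$ is then within $\delta$ of a mass at zero. ∎

For a linear constraint, the label can record $\xi^\top m$ to any fixed accuracy. Theorem 1 then says that $\xi^\top u$ is nearly a Gaussian mixture whose component means are distributed as $\xi^\top m$. Our main result needs only two labels.

**Theorem 2.** *Fix $\tau,\delta\in(0,1)$, and let Assumption 1 hold with $q>2$. A randomized algorithm uses $n^{O(1)}$ samples and outputs $\hat x\in\mathcal X$ such that, for every $u\in\mathcal X$, with probability at least $0.9$,*
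$$
v_0(\hat x)\le2\,v_\tau(u)+\delta .
$$
*It runs in time $\exp(O(n^{1-c}))$ with $c=c(q,\tau,\delta)>0$. For any $\gamma>0$, time $\exp(O(n^{1/2+\gamma}))$ suffices if $q\ge q_0(\gamma,\tau,\delta)$.*

*Proof.* Apply Theorem 1 with accuracy $\delta'=\tau\delta/6$. Use label $1$ when $g(x,\xi)>0$ and label $2$ otherwise. Let $m\in\mathcal L$ correspond to $u$, and let $\nu'$ be a centered Gaussian mixture within $\delta'$ of $\nu_1$. The mass of $\nu_1$ is $v_0(m)$.

By (2), if $g(m,\xi)>0$ and $W>-\tau$, then $g(u,\xi)>-\tau$. Let $f(z)=\min\{1,\max\{0,1+z/\tau\}\}$. This function vanishes on $(-\infty,-\tau]$, equals $1$ on $[0,\infty)$, and is $(1/\tau)$-Lipschitz. Since $\nu'$ is symmetric,
$$
v_\tau(u)\ \ge\ \int f\,d\nu_1\ \ge\ \int f\,d\nu'-\frac{\delta'}\tau\ \ge\ \frac{\nu'(\mathbb R)}2-\frac{\delta'}\tau\ \ge\ \frac{v_0(m)-\delta'}2-\frac{\delta'}\tau .
$$
Thus $v_0(m)\le2v_\tau(u)+\delta/2$.

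Since $\log|\mathcal L|=O(n)$, Hoeffding's inequality shows that $O(n)$ fresh samples estimate $v_0$ within $\delta/4$ on all of $\mathcal L$, with probability at least $0.99$. Output the point with the smallest estimate. ∎

In the two corollaries, we also assume access to projections onto the convex subsets of $\mathcal X$ that appear in their proofs. If $\mathcal X$ is a polytope, these are second-order cone programs.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that (1) is feasible, and let $\hat\tau\in(0,1/2)$. With $\operatorname{polylog}(1/\hat\tau)$ calls to that algorithm, one finds with probability at least $0.9$ a point $\hat x\in\mathcal X$ such that*
$$
c^\top\hat x\le Z_\tau^\star(\theta)+\hat\tau\|c\|,\qquad \mathbb P[g(\hat x,\xi)>0]\le2(1-\theta)+\delta .
$$

*Proof.* Bisect on $z\in[\min_{\mathcal X}c^\top x,\|c\|]$. For each $z$, apply Theorem 2 with accuracy $\delta/3$ to $\mathcal X\cap\{c^\top x\le z\}$, and estimate $v_0$ at the output within $\delta/3$. Accept $z$ if the estimate is at most $2(1-\theta)+2\delta/3$.

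Repeating calls and enlarging the validation samples makes the total failure probability at most $0.1$. Barring failure, every $z\ge Z^\star_\tau(\theta)$ is accepted, and every accepted point has the stated violation probability. Bisection ends with an accepted value within $\hat\tau\|c\|$ of a rejected value or of the left endpoint. Both are at most $Z^\star_\tau(\theta)$. ∎

**Corollary 2.** *Let $\xi$ have known mean $\mu$ and covariance $\Sigma\succ0$, and put $\varsigma(x)=\sqrt{x^\top\Sigma x}$. Suppose that every standardized projection $(\xi-\mu)^\top x/\varsigma(x)$ has $q$th absolute moment at most $\Lambda$, where $q>2$, and density at most $\Lambda'$. Let $\mathcal X$ be any compact convex set on which $0<\varsigma_{\min}\le\varsigma(x)\le\varsigma_{\max}$. With $O(1+\log(\varsigma_{\max}/\varsigma_{\min}))$ calls to the algorithm of Theorem 2, at a margin depending only on $\delta$ and $\Lambda'$, one finds with probability at least $0.8$ a point $\hat x\in\mathcal X$ such that*
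$$
\mathbb P[\xi^\top\hat x>b]\le2\min_{x\in\mathcal X}\mathbb P[\xi^\top x>b]+\delta .
$$

*Proof.* Choose $\tau$ with $2\tau^2+8\Lambda'\tau\le\delta/2$. Enumerate $s=2^i\varsigma_{\min}\le2\varsigma_{\max}$ for $i\ge0$, and $\rho\in\{-1,-1+\tau,\dots\}$ with $\rho\le1/\tau$. For each pair let
$$
\mathcal X'=\{x\in\mathcal X:\varsigma(x)\le s,\ \mu^\top x\le b-\rho s\},\qquad g(x,\xi)=(\xi-\mu)^\top x/s-\rho .
$$
Assumption 1 holds in the variables $\Sigma^{1/2}x/s$. On $\mathcal X'$, the event $\xi^\top x>b$ implies $g(x,\xi)>0$. Apply Theorem 2 with accuracy $\delta/4$ whenever $\mathcal X'\ne\emptyset$. Among the outputs and one arbitrary point of $\mathcal X$, select by sampling a point whose violation probability is within $\delta/4$ of the best.

Let $u$ be a minimizer, and take $s\in[\varsigma(u),2\varsigma(u)]$. The variable $S=(\xi-\mu)^\top u/s$ has variance at most $1$ and density at most $2\Lambda'$. Put $\rho^*=(b-\mu^\top u)/s$.

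If $\rho^*<-1$, Cantelli's inequality gives $\mathbb P[\xi^\top u>b]>1/2$, and any output works. Otherwise take the largest grid value $\rho\le\min\{\rho^*,1/\tau\}$. Then $u\in\mathcal X'$ and
$$
v_\tau(u)\le\mathbb P\big[S>\min\{\rho^*,1/\tau\}-2\tau\big]\le\mathbb P[\xi^\top u>b]+\tau^2+4\Lambda'\tau .
$$
The claim follows from Theorem 2. ∎

## 4. Lower Bounds on the Solution Time

Write $\varepsilon=1-\theta$. The *$\alpha$-gap problem* is to distinguish $\min_{\mathcal X}v_\tau\le\varepsilon$ from $\min_{\mathcal X}v_0>\alpha\varepsilon+\delta$. For $\alpha\ge2$, it is solved by Theorem 2 with accuracy $\delta/3$, followed by sampling. For $\alpha\ge1$ and $q=2$, it is solved in time $\exp(O(n))$ by searching a net. Indeed, (2) and Chebyshev's inequality give $v_0(m)\le v_\tau(u)+\|u-m\|^2/\tau^2$.

The randomized exponential time hypothesis states that, for some $s>0$, no bounded-error algorithm decides 3SAT formulas with $N$ clauses in time $O(2^{sN})$; see [11]. The lower bounds concern ordinary randomized algorithms, which receive samples to any requested precision.

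### 4.1 Instance Generation

A label cover instance consists of a bipartite graph with edge set $E$, left and right alphabets $\Gamma$ and $\Gamma'$, and a possibly partial map $\pi_e:\Gamma\to\Gamma'$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint.

Moshkovitz and Raz [18] prove the following. For each constant $\eta>0$, a 3SAT formula of size $N$ can be mapped in polynomial time to an instance with $k=|E|\le N^{1+o(1)}$ and alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\eta k$ edges.

**Lemma 7.** *From this instance one can write down linear constraints for a polytope $\Pi\subset\mathbb R^{E\times\Gamma}$, whose points consist of one probability vector $z_e$ per edge. If the formula is satisfiable, $\Pi$ contains a binary vector. Otherwise, $\|z\|^2\le\eta k$ for all $z\in\Pi$.*

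*Proof.* Require $z_e$ to be supported on the domain of $\pi_e$, and let $\pi_ez_e$ be its image distribution. Require $z_e=z_{e'}$ for edges with the same left endpoint, and $\pi_ez_e=\pi_{e'}z_{e'}$ for edges with the same right endpoint. A labeling that satisfies all edges gives a binary point.

Given $z\in\Pi$, label the vertices independently according to these common distributions. Edge $e$ is satisfied with probability $\|\pi_ez_e\|^2\ge\|z_e\|^2$. Hence some labeling satisfies at least $\|z\|^2$ edges. ∎

An empty $\Pi$ is detected by linear programming and certifies unsatisfiability. We therefore assume $\Pi\neq\emptyset$.

### 4.2 Sharpness of the Guarantee

**Theorem 3.** *Assume the randomized exponential time hypothesis. Fix $\varepsilon\in(0,1/4]$ and $1\le\alpha<1/\varepsilon$. In each case below there are $\tau,\delta>0$ such that, for every $\gamma>0$, the $\alpha$-gap problem cannot be solved in the stated time. This holds even when $g(x,\xi)=\xi^\top x$ and $\mathcal X$ is an explicit polytope.*

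*(i) If $\alpha<2$: time $\exp(O(n^{1-\gamma}))$. Here $\xi$ is a two-component GMM with a common spherical covariance, and Assumption 1 holds for every $q$.*

*(ii) If $\alpha\le3$: time $\exp(O(n^{1/2-\gamma}))$. Here Assumption 1 holds for every $q$.*

*(iii) For every such $\alpha$: time $\exp(O(n^{1-\gamma}))$. Here Assumption 1 holds with $q=2$.*

*Proof.* It suffices to bound the radius of $\mathcal X$ and the relevant moments by constants. Rescaling $x$ and $\xi$ then gives Assumption 1, with $\Lambda$ depending on $q$, and changes only $\tau$. Below, $z$ denotes a binary point of $\Pi$ in the satisfiable case, so $\|z\|^2=k$.

(i) Choose $w\in(\alpha\varepsilon,2\varepsilon)$ and a small constant $h>0$. Put $\tau=h$, $\eta=h^4$ and $\mathcal X=\{h^2\}\times k^{-1/2}\Pi$. With $e_0$ the first coordinate vector, let
$$
\xi\sim w\,\mathcal N(h^{-1}e_0,I)+(1-w)\,\mathcal N(-h^{-3}e_0,I).
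$$
Then $\xi^\top x\sim w\mathcal N(h,\|x\|^2)+(1-w)\mathcal N(-1/h,\|x\|^2)$.

In the satisfiable case some $x$ has $\|x\|^2=1+h^4$, and its value $v_\tau(x)$ tends to $w/2<\varepsilon$ as $h\to0$. Otherwise every $x$ has $\|x\|^2\le2h^4$, so
$$
v_0(x)\ge w\,\Phi\big(1/(\sqrt2h)\big)\to w>\alpha\varepsilon .
$$
Fix $h$ and then $\delta$ small enough. The dimension is $n\le N^{1+o(1)}$.

(ii) Let $\mathcal Z$ be the set of square matrices whose $j$th column is $\lambda_jz^{(j)}$, for some $\lambda\in\Pi$ and $z^{(j)}\in\Pi$. This is an explicit polytope: each column lies in the cone generated by $\Pi$, and the common block sums $\lambda_j$ of the columns form a point of $\Pi$. Its elements have norm at most $k$, and at most $\eta k$ in the unsatisfiable case. In the satisfiable case it contains $zz^\top$.

Put $\mathcal X=\{1\}\times k^{-1}\mathcal Z$, $w=3.1\varepsilon$, $\tau=h$ and $\eta=h^2$. For a standard Gaussian vector $\psi\in\mathbb R^{E\times\Gamma}$, let
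$$
\xi=(h,\ \psi\psi^\top-I)\ \text{ with probability }w,\qquad \xi=(-1,0)\ \text{ otherwise}.
$$
For any matrix $U$, the variable $\langle\psi\psi^\top-I,U\rangle$ is a centered Gaussian polynomial of degree two with variance at most $2\|U\|^2$. By hypercontractivity [20], its $L^q$ norm is $O(q\|U\|)$.

In the satisfiable case take $x=(1,zz^\top/k)$. On the first branch, $\xi^\top x$ is distributed as $h+\chi_1^2-1$. Hence, as $h\to0$,
$$
v_\tau(x)=w\,\mathbb P[\chi_1^2>1-2h]\to2\Phi(-1)\,w<0.99\,\varepsilon .
$$
In the unsatisfiable case, Chebyshev's inequality gives $v_0(x)\ge w(1-2h^2)\to3.1\varepsilon$ for all $x$. Fix $h$ and $\delta$ small enough. The dimension is $n\le N^{2+o(1)}$.

(iii) Put $h=\tau=\frac12\sqrt{\varepsilon/(1-\varepsilon)}$ and $\mathcal X=\{1\}\times k^{-1/2}\Pi$. Let $\psi\in\mathbb R^\Gamma$ have independent entries, equal to $-2h$ with probability $1-\varepsilon$ and to $1/(2h)$ otherwise. They have mean zero and variance one.

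Let $\xi=(h,\xi')$, where $\xi'$ equals $\sqrt k\,\psi$ on the block of a uniformly random edge and vanishes elsewhere. Then $\xi'$ is centered with covariance $I$.

In the satisfiable case, $x=(1,z/\sqrt k)$ has $\xi^\top x=-\tau$ with probability $1-\varepsilon$, so $v_\tau(x)=\varepsilon$. Otherwise, Chebyshev's inequality gives $v_0(x)\ge1-\eta/h^2$ for all $x$. This exceeds $\alpha\varepsilon+\delta$ for small $\eta$ and $\delta$. The dimension is $n\le N^{1+o(1)}$.

In all three cases, $\xi$ can be sampled efficiently. An algorithm with the stated running time would therefore decide 3SAT in time $2^{o(N)}$. ∎

Part (i) also settles the polynomial-time approximability of the model in [7] for fixed $K\ge2$ and $\theta\ge3/4$, when the optimal cost must be attained. The enumeration after (3) achieves the factor two up to any additive $\delta$, and no smaller factor is possible under the hypothesis.

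## 5. Conclusion

Gaussian mixtures describe chance constraints whether or not the data follow one. Under a moment condition, every decision acts like a member of a computable subexponential list plus centered Gaussian mixture noise. This yields the optimal cost at twice the violation probability in time $\exp(O(n^{1/2+\gamma}))$. Under the exponential time hypothesis, neither the factor nor the exponent can be improved.

We have not determined the best exponent for factors above three, or for a fixed small number of moments. Our constants also have no explicit dependence on $\tau$ and $\delta$. Quantitative versions of Lemmas 4 and 5 would be needed to treat violation probabilities that decrease with $n$.

## Appendix A. Proofs

**Proof of Lemma 2.**

*Answering from noisy copies of $u$.* For a query $P$, let $\hat P=e^{-\Delta/(2t)}P$, where $\Delta$ is the Laplacian and the series is finite. Let $\zeta=u+\psi/\sqrt t$ with $\psi$ standard Gaussian. In terms of the Hermite tensors $\mathrm{He}_i$,
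$$
\hat P(\zeta)=\sum_{i=0}^D\frac{\langle\nabla^iP(u),\mathrm{He}_i(\psi)\rangle}{i!\,t^{i/2}} .
$$
By orthogonality, $Y=\hat P(\zeta)-P(u)$ has mean zero and variance $\sigma^2=\sigma(P)^2$.

Hypercontractivity [20] gives $\mathbb EY^4\le9^D\sigma^4$, so Hölder's inequality gives $\mathbb E|Y|\ge3^{-D}\sigma$. Also,
$$
\tfrac12\mathbb E|Y|=\mathbb E\max\{-Y,0\}\le\sigma\,\mathbb P[Y\le0]^{1/2}.
$$
Hence $\mathbb P[Y\le0]\ge p_0:=9^{-D}/4$, which also holds when $\sigma=0$. Together with Chebyshev's inequality, this shows that
$$
P(u)\le0\ \Rightarrow\ \mathbb P[\hat P(\zeta)\le0]\ge p_0,\qquad
P(u)>A\sigma\ \Rightarrow\ \mathbb P[\hat P(\zeta)\le0]\le A^{-2}=p_0/4 .
$$

An *expert* is a tuple $(\zeta_1,\dots,\zeta_B)$ of points, where $B=\lceil8p_0^{-2}\ln(2n)\rceil$. It answers "yes" exactly when fewer than $p_0B/2$ of the values $\hat P(\zeta_i)$ are nonpositive. Suppose the $\zeta_i$ are independent $\mathcal N(u,I/t)$. By Hoeffding's inequality, the answer to a fixed query is invalid with probability at most $e^{-Bp_0^2/8}\le1/(2n)$. So any $n$ fixed queries all receive valid answers with probability at least $1/2$.

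*Removing the dependence on $u$.* Draw the $\zeta_i$ from $\mathcal N(0,I/t)$ instead. Under this law, the likelihood ratio of the former law has second moment $e^{tB\|u\|^2}\le e^{tB}$. By Cauchy–Schwarz, the expert is valid on any $n$ fixed queries with probability at least $e^{-tB}/4$.

Draw $H=\lceil4e^{tB}(Rn+5)\rceil$ such experts independently. The procedure's decision tree has fewer than $2^R$ query nodes, and hence at most $2^{Rn}$ tuples of $n$ nodes. Except with probability $2^{Rn}e^{-Rn-5}<0.01$, every set of at most $n$ nodes has an expert that is valid on all of them. Assume this event.

*Enumerating runs.* A set $O\subset[R]$ defines a run as follows. Initially all experts are active. At the $i$th query, take the majority answer of the active experts, breaking ties by "yes". If $i\notin O$, give this answer. If $i\in O$, give the opposite answer and deactivate every expert that voted for the majority answer.

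Generate the runs with $|O|\le\log_2H$. Since $\log_2H=O(t\log n)$, this takes time $(R+1)^{\log_2H}Hn^{O(1)}=\exp(O(t\log^2n))$.

Define the valid run to be the one that overrules the majority exactly when its answer is invalid. All its answers are valid, and they have the dependence stated in the lemma. Each overruling removes at least half of the active experts, and removes only experts that are invalid at that node.

If it overruled $\lfloor\log_2H\rfloor+1$ times, no expert would remain. This number is at most $n$ for large $n$. So some expert is valid at all of those nodes and is never removed, a contradiction. The valid run is therefore among those generated. ∎

**Proof of Lemma 4.** If the claim fails, there are pairs $\nu_i,\nu_i'$ at distance above $\delta/4$ whose moments up to order $2i$ differ by at most $1/i$. The mixing measures of $\nu_i'$ live on $[0,V]$ and have mass at most $1$. Along a subsequence they converge weakly. Then $\nu_i'$ converges, weakly and in all moments, to a possibly continuous mixture $\nu'$ of centered Gaussians with variances at most $V$.

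The measure $\nu'$ has a finite moment generating function, so it is determined by its moments. By the method of moments, $\nu_i\to\nu'$ weakly as well. Since $d_{\rm BL}$ metrizes weak convergence of finite measures, this is a contradiction. ∎

**Proof of Lemma 5.** If the claim fails, take a sequence of counterexamples with $D\to\infty$ and $1\ge\eta'\to0$. For each one, let
$$
\rho=\max\{1,\ |c_d|^{1/d}:2\le d<d_0\}.
$$
The sequence $s_k/\rho^k$ has cumulants $c_d/\rho^d$. Since $\rho\ge1$, its Hankel matrix is still at least $-\eta'I$. Pass to a subsequence on which each rescaled cumulant converges. The limits vanish for $d\ge d_0$.

Moments are polynomials in cumulants, so the rescaled moments converge too. All Hankel matrices of the limit are positive semidefinite. By Hamburger's theorem, the limit is the moment sequence of a probability measure.

Its exponential generating series is the exponential of a polynomial, and so converges everywhere. Thus the measure has a finite moment generating function, and its characteristic function is the exponential of a polynomial. Marcinkiewicz's theorem [17] states that such a polynomial has degree at most two. Hence $c_d/\rho^d\to0$ for every $d\ge3$.

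We have $-\eta'\le c_2=s_2\le V$. If $\rho>\max\{1,\sqrt V\}$, then $|c_d|/\rho^d=1$ for some $3\le d<d_0$, which can happen only finitely often. So $\rho$ is bounded along the subsequence.

It follows that $c_d\to0$ for every $d\ge3$, while $c_2$ is bounded and $c_2-\max\{s_2,0\}\to0$. For each $k\le r$, the difference between $s_k$ and the $k$th moment of $\mathcal N(0,\max\{s_2,0\})$ therefore tends to zero. This contradicts the choice of the counterexamples. ∎

**Proof of Lemma 6.** First let $y,y'$ be independent with the true, truncated distribution. Minkowski's inequality applied to $\sum_iy_i^2$ gives $\mathbb E\|y\|^q\le\Lambda n^{q/2}$. Conditioning on $y'$ gives $\mathbb E|y^\top y'|^q\le\Lambda^2n^{q/2}$. Using Jensen's inequality for $k\le q$, and $|y^\top y'|\le8n/\delta$ for $k>q$, we obtain
$$
\mathbb E|y^\top y'|^k\le Cn^{k-\min\{q,k\}/2}=Cn^{k\beta(k)} .
$$

The empirical version of this quantity is a double average. Its diagonal terms contribute at most $(8n/\delta)^k/N$, and changing one sample changes it by at most $2(8n/\delta)^k/N$. McDiarmid's inequality gives the second property for polynomial $N$.

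Since $\mathbb EW^2\le4$ and $W^2\le32n/\delta$, Hoeffding's inequality gives the first property.

For the third, partition $\mathbb R$ into a constant number of intervals of length at most $\delta/32$, together with two tails of total probability at most $\delta/32$. This is possible because $\mathbb EW^2\le4$. Apply Hoeffding's inequality, with a sufficiently small constant tolerance, to the events $\{\ell=j,\ W\in I\}$ for the cells $I$. A large enough polynomial $N$ makes the total failure probability at most $e^{-n}$.

Finally, we prove (10). Let $h$ be a function on the batch with unit norm in the dual of $L^p$, and let $h'$ be its value on the independent copy. By Cauchy–Schwarz and then Hölder's inequality on the product space,
$$
\hat{\mathbb E}\big[h\langle T,y^{\otimes i}\rangle\big]\le\|T\|\,\big\|\hat{\mathbb E}[h\,y^{\otimes i}]\big\|
=\|T\|\Big(\hat{\mathbb E}\big[hh'(y^\top y')^i\big]\Big)^{1/2}\le\|T\|\,\|y^\top y'\|_{ip}^{i/2}.
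$$
Taking the supremum over $h$ and using the second property proves (10). ∎
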